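# A Short Convergence Proof for Reflected Restarted Halpern PDHG with Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Lin, Xiong, Ge and Ye for the base algorithm of their conic solver PDCS. The theorem gives an $O(1/N)$ rate at every iterate and a linear rate under a local error bound. We keep all of its hypotheses and constants. The existing proof needs two residual bounds for the Halpern iteration: it cites Lieder's tight bound, and it shows by a separate induction that the residual never exceeds its initial value. We obtain both bounds from one observation, that the mean displacement from the anchor always lies in a half-space whose shortest vector is half the current residual. This argument uses only convex combinations and the triangle inequality.

## 1. Introduction

Large conic programs are increasingly solved by first-order methods, whose iterations need only matrix-vector products and cone projections. One such solver is PDCS (Lin et al. 2025). Its base algorithm applies the Halpern iteration to a reflected step of the primal-dual hybrid gradient method (PDHG), and restarts from the better of the current and the averaged iterate. Theorem 1 of Lin et al. shows that this algorithm converges at the rate $O(1/N)$, and linearly under a local error bound.

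The difficulty in that theorem lies in two estimates. Let $S$ be a nonexpansive map on a real inner product space, with a fixed point $z^*$, and let

$$
z^{k+1}=\frac{k+1}{k+2}\,Sz^k+\frac{1}{k+2}\,z^0,\qquad g^k:=z^k-Sz^k. \tag{1}
$$

The estimates are

$$
\|g^k\|\le\frac{2\|z^0-z^*\|}{k+1}\qquad\text{and}\qquad \|g^k\|\le\|g^0\|. \tag{2}
$$

The first limits the time between restarts, and Lin et al. quote it from Lieder (2021). The second ensures that the accuracy reached at a restart is not lost afterwards, and they prove it by an induction on the step lengths.

This paper simplifies the proof in two ways. (a) **One argument for both residual bounds.** We prove both parts of (2) by a single induction on membership in a half-space. It replaces Lieder's theorem and the induction on step lengths together, and it needs no potential function or weighted sum of inequalities. (b) **A shorter restart count.** We obtain the linear rate by bounding the number of restarts that can precede an inaccurate iterate, so that early and late iterates need no separate treatment. The main simplification is (a). The resulting proof invokes no outside result beyond elementary linear algebra, compactness, and the optimality condition for a Euclidean projection.

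### 1.1. Related literature

**The Halpern iteration.** Iteration (1) goes back to Halpern (1967). Lieder (2021) proved the first bound in (2) by a weighted sum of inequalities found through performance estimation, and Park and Ryu (2022) proved a matching complexity lower bound. Diakonikolas (2020) and Diakonikolas and Wang (2022) gave simpler analyses by potential functions. He et al. (2024) gave an inductive analysis of a variant with adaptive weights. These two approaches are the closest to ours, and Section 4 describes what we share with them. In general normed spaces, Sabach and Shtern (2017) and Chen (2026) obtain $O(1/k)$ bounds from the triangle inequality. They use other weights and have larger constants, so their bounds do not give the theorem considered here.

**Restarted PDHG.** The convergence of PDHG was established by Chambolle and Pock (2011). Its interpretation as a proximal point method, which we rederive in Lemma 1, is due to He and Yuan (2012); see also Chambolle and Pock (2016). For linear programs, Applegate et al. (2023) analyzed restarts from the average, and Lu and Yang (2024) analyzed Halpern restarts. Later analyses of Halpern restarts include Ding et al. (2026), Liu et al. (2026), and Lu and Tang (2026). Our bound on the length of an inner loop and our argument for convergence of the iterates follow Lu and Yang (2024). The geometric summation that gives the $O(1/N)$ rate is from Lin et al. (2025).

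### 1.2. Outline

Section 2 sets up the problem and the PDHG step. Section 3 states the algorithm and the theorem. Section 4 explains the half-space argument and compares it with earlier proofs, and Section 5 concludes. Appendix A contains the complete proof.

### 1.3. Notation

Except where (1) is discussed in a general inner product space, $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\operatorname{dist}$ are Euclidean, and matrices carry the spectral norm. For a closed convex set $\mathcal K$, the projection onto $\mathcal K$ is $\operatorname{Proj}_{\mathcal K}$. The normal cone at $x\in\mathcal K$ is

$$
N_{\mathcal K}(x):=\{u:\langle u,x'-x\rangle\le0\text{ for all }x'\in\mathcal K\},
$$

and $N_{\mathcal K}(x):=\varnothing$ for $x\notin\mathcal K$. Thus $\hat x=\operatorname{Proj}_{\mathcal K}(v)$ exactly when $v-\hat x\in N_{\mathcal K}(\hat x)$. We set $\log0:=-\infty$.

## 2. Preliminaries on Conic Programs and PDHG

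Let $\mathcal K\subseteq\mathbb R^n$ be a nonempty closed convex cone and let $A\in\mathbb R^{m\times n}$. The conic program $\min\{\langle c,x\rangle:Ax=b,\ x\in\mathcal K\}$ has the saddle-point form

$$
\min_{x\in\mathcal K}\ \max_{y\in\mathbb R^m}\ \langle c,x\rangle-\langle y,Ax-b\rangle .
$$

Its saddle points are the zeros of the KKT mapping

$$
\mathcal F(z):=\begin{pmatrix}c-A^\top y+N_{\mathcal K}(x)\\ Ax-b\end{pmatrix},\qquad z=(x,y).
$$

As in Lin et al. (2025), the set $\mathcal Z^*:=\{z:0\in\mathcal F(z)\}$ is assumed to be nonempty.

### 2.1. The PDHG step

Fix $\tau,\sigma>0$ with $\tau\sigma\|A\|^2<1$. The PDHG step is the map $Tz:=(\hat x,\hat y)$, where

$$
\hat x=\operatorname{Proj}_{\mathcal K}\big(x-\tau(c-A^\top y)\big),\qquad \hat y=y+\sigma\big(b-A(2\hat x-x)\big). \tag{3}
$$

The condition on the step sizes makes the matrix

$$
M:=\begin{pmatrix}\tau^{-1}I&A^\top\\ A&\sigma^{-1}I\end{pmatrix}
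$$

positive definite. Write $\|z\|_M:=\sqrt{\langle z,Mz\rangle}$ and $\mu:=\sqrt{\|M\|}$, so that $\|Mz\|\le\mu\|z\|_M$ and $\|z\|_M\le\mu\|z\|$. The fixed-point residual and the distance to optimality in this norm are

$$
r(z):=\|z-Tz\|_M,\qquad d(z):=\inf_{w\in\mathcal Z^*}\|z-w\|_M .
$$

## 3. The Restarted Algorithm and Its Convergence

The base algorithm of PDCS has an outer counter $t$ and an inner counter $k$. The point $z^{t,0}$ is the anchor of outer iteration $t$. We omit the termination test, which only truncates the sequence.

> **Algorithm 1. Reflected restarted Halpern PDHG with averaging (Lin et al. 2025)**
>
> **Input:** a point $z^{0,0}$, a reflection parameter $\alpha\in[0,1]$, and a restart parameter $\beta\in(0,1)$.
>
> For $t=0,1,2,\dots$:
>
> 1. Set $k\leftarrow0$ and $z_c^{t,0}\leftarrow z^{t,0}$.
> 2. While $r(z_c^{t,k})>\beta\,r(z^{t,0})$:
>    - $z^{t,k+1}\leftarrow\frac{k+1}{k+2}\big((1+\alpha)Tz^{t,k}-\alpha z^{t,k}\big)+\frac1{k+2}z^{t,0}$;
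>    - $\bar z^{t,k+1}\leftarrow\frac1{k+1}\sum_{i=1}^{k+1}z^{t,i}$;
>    - let $z_c^{t,k+1}$ minimize $r$ over $\{z^{t,k+1},\bar z^{t,k+1}\}$;
>    - $k\leftarrow k+1$.
> 3. Set $K_t\leftarrow k$ and $z^{t+1,0}\leftarrow z_c^{t,k}$.

Put $N_t:=K_0+\dots+K_{t-1}$. The iterates are the points $z^{t,k}$ with $0\le k\le K_t$, and $z^{t,k}$ is reached after $N=N_t+k$ iterations in total.

**Theorem 1 (Lin et al. 2025, Theorem 1).** *Every inner loop of Algorithm 1 is finite, and the following hold.*

*(a) The iterates converge to a point $z^*\in\mathcal Z^*$, and each iterate satisfies*

$$
\operatorname{dist}\big(0,\mathcal F(Tz^{t,k})\big)\le\frac{2(2-\beta)}{(1+\alpha)(1-\beta)}\cdot\frac{\|M\|\operatorname{dist}(z^{0,0},\mathcal Z^*)}{N+1}. \tag{4}
$$

*(b) Assume also that, for some $\gamma>0$ and some neighborhood $\mathcal U$ of $z^*$ in $\mathcal K\times\mathbb R^m$,*

$$
\gamma\operatorname{dist}(z,\mathcal Z^*)\le\operatorname{dist}(0,\mathcal F(z))\qquad\text{for all }z\in\mathcal U. \tag{5}
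$$

*Then some index $t_0$ satisfies $Tz^{t,k}\in\mathcal U$ for all $t\ge t_0$ and all $k$. For any such $t_0$ and any $\epsilon>0$, we have $\operatorname{dist}(0,\mathcal F(Tz^{t,k}))\le\epsilon$ whenever*

$$
N\ge N_{t_0}+\frac{2}{(1+\alpha)\beta\log(1/\beta)}\Big(1+\frac{\|M\|}{\gamma}\Big)\log\Big(\frac{\|M\|\operatorname{dist}(z^{0,0},\mathcal Z^*)}{\beta\epsilon}\Big). \tag{6}
$$

We prove Theorem 1 in Appendix A.

## 4. The Half-Space Argument and Earlier Proofs

For iteration (1), consider the half-space

$$
H_k:=\{v:\|v-g^k\|\le\|v\|\},
$$

whose shortest vector is $g^k/2$. Every $v\in H_k$ gives a residual bound $\|g^k\|\le2\|v\|$, so it suffices to find short vectors in $H_k$. We show that $H_k$ contains the mean displacement $p^k=(z^0-z^k)/k$, and that $p^k$ never grows in norm. This gives the second bound in (2). The half-space also contains $z^k-z^*$, and hence the convex combination $(z^0-z^*)/(k+1)$ of these two vectors. This gives the first bound, with its tight constant.

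The membership $p^k\in H_k$ is equivalent to the known inequality $k\|g^k\|^2\le2\langle g^k,z^0-z^k\rangle$. This inequality underlies the proof of Lieder (2021), and it says that the potential of Diakonikolas (2020) is nonpositive. We also apply nonexpansiveness to the same pairs of points as those authors. What is new here, to our knowledge, is the derivation of the inequality and of both bounds in (2) by convexity alone.

The shortest complete proof of (2) that we can assemble from earlier work has three stages.

1. Introduce the potential $V_k=(k+1)\big(k\|g^k\|^2-2\langle g^k,z^0-z^k\rangle\big)$, and verify by expanding inner products that
$$V_{k+1}-V_k=(k+1)(k+2)\big(\|Sz^{k+1}-Sz^k\|^2-\|z^{k+1}-z^k\|^2\big).$$
2. Combine $V_k\le0$ with the expansion of $\|Sz^k-z^*\|^2\le\|z^k-z^*\|^2$, and apply the Cauchy–Schwarz inequality or complete a square.
3. Prove $\|g^k\|\le\|g^0\|$ by a second induction, as in Lin et al. (2025). That induction bounds $\|z^j-z^{j-1}\|$, $\|z^j-z^0\|$ and $\|Sz^j-z^0\|$, using an identity for consecutive steps.

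He et al. (2024, Lemma 3.1 and Theorem 3.2) replace the first stage by an induction. They write $z^{k+1}-z^k$ and $Sz^{k+1}-Sz^k$ in essentially the form used in (11) below, and then proceed by expanding squares.

In our proof, the first two stages each reduce to taking a convex combination of two points of $H_k$. There are no multipliers to choose and no quadratic identity to verify. The third stage is not needed, because the convex combination that keeps the mean displacement in the half-space also prevents its norm from growing.

## 5. Conclusions

Both residual estimates behind the convergence theory of PDCS follow from the convexity of one half-space. Together with the proximal form of PDHG and a count of restarts, this gives a self-contained proof of the theorem of Lin et al. for all $\alpha\in[0,1]$ and $\beta\in(0,1)$, with the original constants. The half-space argument applies to any nonexpansive map on a real inner product space, so it can also be used for other restarted Halpern methods.

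## Appendix A. Proof of the convergence theorem

### A.1. Properties of the PDHG step

The first lemma is standard. We include its proof to keep the paper self-contained.

**Lemma 1.**

*(i) The set of fixed points of $T$ is $\mathcal Z^*$, and $\operatorname{dist}(0,\mathcal F(Tz))\le\mu\,r(z)$ for all $z$.*

*(ii) For each $\alpha\in[0,1]$, the map $S:=(1+\alpha)T-\alpha I$ is nonexpansive in $\|\cdot\|_M$. Moreover, $r(z)\le d(z)$ for all $z$.*

*Proof.* The two rows of the inclusion $M(z-\hat z)\in\mathcal F(\hat z)$ simplify to

$$
x-\tau(c-A^\top y)-\hat x\in N_{\mathcal K}(\hat x),\qquad \hat y=y+\sigma\big(b-A(2\hat x-x)\big),
$$

which is (3). Hence

$$
\hat z=Tz\iff M(z-\hat z)\in\mathcal F(\hat z). \tag{7}
$$

Taking $\hat z=z$ and $\hat z=Tz$ gives the two claims in (i).

The mapping $\mathcal F$ is monotone, since it is the sum of a normal cone mapping and an affine map with skew-symmetric linear part. Given $z$ and $z'$, put $a:=Tz-Tz'$ and $e:=z-z'-a$. By (7) and monotonicity, $\langle a,Me\rangle\ge0$. Therefore

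$$
\|Sz-Sz'\|_M^2=\|a-\alpha e\|_M^2\le\|a\|_M^2+\|e\|_M^2\le\|a+e\|_M^2=\|z-z'\|_M^2 .
$$

If $z'\in\mathcal Z^*$, then $e=z-Tz$, and the second inequality gives $r(z)\le\|z-z'\|_M$. $\square$

### A.2. The Halpern estimates

**Lemma 2.** *Let $S$ be a nonexpansive map on a real inner product space, let $z^*$ be a fixed point of $S$, and define $z^k$ and $g^k$ by (1). Then, for every $k\ge0$,*

$$
\|z^k-z^*\|\le\|z^0-z^*\|,\qquad \|g^k\|\le\|g^0\|,\qquad \|g^k\|\le\frac{2\|z^0-z^*\|}{k+1}.
$$

*Proof.* The closed ball with center $z^*$ and radius $\|z^0-z^*\|$ is convex, contains $z^0$, and is mapped into itself by $S$. It therefore contains every $z^k$, which is the first claim.

The set $H_k:=\{v:\|v-g^k\|\le\|v\|\}$ is convex: it is the half-space $\{v:2\langle v,g^k\rangle\ge\|g^k\|^2\}$, or the whole space if $g^k=0$. It contains $g^k/2$, and the triangle inequality gives

$$
\|g^k/2\|\le\|v\|\qquad\text{for all }v\in H_k. \tag{8}
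$$

Put $p^0:=g^0/2$, and $p^k:=(z^0-z^k)/k$ for $k\ge1$. By this definition and (1), for all $k\ge0$,

$$
z^k=z^0-k\,p^k,\qquad Sz^k=z^0-(k+2)\,p^{k+1}. \tag{9}
$$

Subtracting the second formula from the first, with the first taken at $k$ and then at $k+1$, gives

$$
p^{k+1}=\frac{k}{k+2}\,p^k+\frac{2}{k+2}\cdot\frac{g^k}{2},\qquad p^{k+1}=z^{k+1}-Sz^k. \tag{10}
$$

We show by induction that $p^k\in H_k$ and $\|p^k\|\le\|p^0\|$. This holds for $k=0$. Suppose that it holds for $k$. By (10), $p^{k+1}$ is a convex combination of $p^k$ and $g^k/2$. Both points lie in $H_k$, and by (8) both have norm at most $\|p^0\|$. Hence $p^{k+1}\in H_k$ and $\|p^{k+1}\|\le\|p^0\|$. The second formula in (10) now gives

$$
\|p^{k+1}-g^{k+1}\|=\|Sz^{k+1}-Sz^k\|\le\|z^{k+1}-z^k\|=\|p^{k+1}-g^k\|\le\|p^{k+1}\|. \tag{11}
$$

Thus $p^{k+1}\in H_{k+1}$, which completes the induction.

Taking $v=p^k$ in (8) gives $\|g^k\|\le2\|p^0\|=\|g^0\|$, the second claim. Finally, $\|Sz^k-z^*\|\le\|z^k-z^*\|$ says that $z^k-z^*\in H_k$. By convexity,

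$$
\frac{z^0-z^*}{k+1}=\frac{k}{k+1}\,p^k+\frac1{k+1}\,(z^k-z^*)\in H_k,
$$

and (8) gives the third claim. $\square$

### A.3. Proof of Theorem 1

Write

$$
\lambda:=\frac{1+\alpha}{2},\qquad s_t:=r(z^{t,0}),\qquad d_t:=d(z^{t,0}),\qquad E:=\|M\|\operatorname{dist}(z^{0,0},\mathcal Z^*),
$$

and note that $\mu d_0\le E$. Each inner loop runs iteration (1) for $S=(1+\alpha)T-\alpha I$, and $z-Sz=2\lambda(z-Tz)$. By Lemma 1, we may apply Lemma 2 in the norm $\|\cdot\|_M$ with any point of $\mathcal Z^*$ as the fixed point. This gives

$$
r(z^{t,k})\le s_t,\qquad \lambda(k+1)\,r(z^{t,k})\le d_t. \tag{12}
$$

*Inner loops.* If $s_t=0$, then $K_t=0$. Otherwise, each index $k$ at which the loop continues satisfies

$$
0<\beta s_t<r(z_c^{t,k})\le r(z^{t,k})\le\frac{d_t}{\lambda(k+1)}.
$$

So the loop is finite, and we may take $k=K_t-1$. Together with the exit condition, this shows in both cases that

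$$
\lambda\beta K_t\,s_t\le d_t,\qquad s_{t+1}\le\beta s_t. \tag{13}
$$

*Part (a).* The anchor $z^{t+1,0}$ is a convex combination of $z^{t,0},\dots,z^{t,K_t}$. By the first claim of Lemma 2, $\|z^{t,0}-w\|_M$ is therefore nonincreasing in $t$ for each $w\in\mathcal Z^*$. In particular, $d_t\le d_0$, and the anchors have a cluster point $z^*$. Since $r$ is continuous and $s_t\to0$, we have $r(z^*)=0$, so $z^*\in\mathcal Z^*$. Taking $w=z^*$, we obtain

$$
\max_k\|z^{t,k}-z^*\|_M\le\|z^{t,0}-z^*\|_M\to0 .
$$

Now fix an iterate and put $\rho:=r(z^{t,k})$. For $j<t$, (12) and (13) give $\rho\le\beta^{t-j}s_j$, and hence $\lambda K_j\rho\le\beta^{t-1-j}d_0$. Also, $\lambda(k+1)\rho\le d_0$. Adding these inequalities yields

$$
\lambda(N+1)\rho\le\Big(\frac1{1-\beta}+1\Big)d_0=\frac{2-\beta}{1-\beta}\,d_0 .
$$

This proves (4), because $\operatorname{dist}(0,\mathcal F(Tz^{t,k}))\le\mu\rho$ and $\mu d_0\le E$.

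*Part (b).* The points $Tz^{t,k}$ lie in $\mathcal K\times\mathbb R^m$ and converge to $Tz^*=z^*$, so $t_0$ exists. For $j\ge t_0$, the triangle inequality, (5) and Lemma 1(i) give

$$
d_j\le s_j+\mu\operatorname{dist}(Tz^{j,0},\mathcal Z^*)\le\Big(1+\frac{\|M\|}{\gamma}\Big)s_j .
$$

By (13), and because $K_j=0$ when $s_j=0$, it follows that

$$
K_j\le L:=\frac{1}{\lambda\beta}\Big(1+\frac{\|M\|}{\gamma}\Big)\qquad\text{for all }j\ge t_0.
$$

Hence every iterate $z^{t,k}$, whether or not $t\ge t_0$, has $N\le N_{t_0}+(t+1)L$.

Suppose that $\operatorname{dist}(0,\mathcal F(Tz^{t,k}))>\epsilon$. By Lemma 1, (12) and (13),

$$
\epsilon<\mu s_t\le\mu\beta^ts_0\le\mu\beta^td_0\le\beta^tE .
$$

Thus $(t+1)\log(1/\beta)<\log\big(E/(\beta\epsilon)\big)$, and so

$$
N<N_{t_0}+\frac{L}{\log(1/\beta)}\,\log\frac{E}{\beta\epsilon}.
$$

The right-hand side is that of (6). Every iterate satisfying (6) therefore has $\operatorname{dist}(0,\mathcal F(Tz^{t,k}))\le\epsilon$. $\square$
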